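\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Non-oscillation of Newton-like dynamics\\ for nonsmooth nonconvex optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} This paper is concerned with the fine behavior of the trajectories of
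\begin{equation*}\left\{
\begin{array}{l}
v(t)\in\partial\phi(x(t))\\
\lambda\dot x(t)+\dot v(t)+v(t)+\nabla\psi(x(t))=0,
\end{array}\right.\end{equation*}
for a convex, possibly nonsmooth function $\phi$ and a possibly nonconvex function $\psi$ with $L$-Lipschitz gradient, both semialgebraic. Suppose that $\lambda>L$, or that $\phi$ has a Lipschitz gradient and $\lambda>0$ is arbitrary. We prove that every trajectory enters and leaves any semialgebraic set only finitely many times, and that its coordinates belong to every maximal Hardy field. Thus supports, ranks and active sets settle without any nondegeneracy condition, and bounded trajectories have limit secants and limit tangents. The threshold is sharp: whenever $\lambda<L$, there is a strongly convex nonsmooth problem on $\R^5$ with a trajectory that spirals into the minimizer.

\section{Introduction and preliminaries}\label{sec1}

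Attouch and Svaiter \cite{AS} attached to a maximally monotone operator $T$ the system
\[
v(t)\in T(x(t)),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0,
\]
which is a Levenberg--Marquardt regularization of the continuous Newton method. Abbas, Attouch and Svaiter \cite{AAS} adapted it to the minimization of a sum $\phi+\psi$. For constant damping $\lambda>0$ their system reads
\begin{equation}\label{dyn}\left\{
\begin{array}{l}
v(t)\in\partial\phi(x(t))\\
\lambda\dot x(t)+\dot v(t)+v(t)+\nabla\psi(x(t))=0.
\end{array}\right.\end{equation}
Here $\phi:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $\psi:\R^n\to\R$ has an $L$-Lipschitz gradient. Bo\c{t} and Csetnek \cite{BC} studied \eqref{dyn} for nonconvex $\psi$. When $\phi$ also has a Lipschitz gradient, they derived convergence of bounded trajectories and upper bounds on the rate from the Kurdyka--\L{}ojasiewicz inequality. Results of this type were later obtained for a related nonsmooth system in \cite{GPV}, and for discrete methods based on the same change of variables in \cite{OM}.

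These results do not describe how a trajectory approaches its limit. For nonsmooth $\phi$ one would like to know whether the support, the rank or the set of active constraints of $x(t)$ eventually stops changing. The classical answers require a nondegeneracy condition at the limit, such as strict complementarity; see \cite{HL}, and \cite{BRR} for a neural network of the form \eqref{dyn}.

Without such a condition the question is difficult even for $\phi=0$, when \eqref{dyn} is a gradient flow. The existence of a limit secant is then Thom's gradient conjecture, proved by Kurdyka, Mostowski and Parusi\'nski \cite{KMP}. The stronger non-oscillation conjecture asserts that a trajectory eventually stays inside or outside any tame set. Proofs for analytic and for definable potentials appeared only in the recent preprints \cite{Ding,Def}. The system \eqref{dyn} poses a further difficulty. Formally it is the gradient flow of $\phi+\psi$ for the metric $\lambda\,\mathrm{Id}+\nabla^2\phi$. This metric may be discontinuous already in the setting of \cite{BC}. For nonsmooth $\phi$ it is infinite in some directions, and $v$ acts as a memory. Gradient trajectories of singular metrics can spiral \cite{Gr}.

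Our aim is to decide when the trajectories of \eqref{dyn} oscillate. For semialgebraic data we show that they never do if $\lambda>L$, nor for any $\lambda>0$ in the smooth setting of \cite{BC} (Theorem \ref{main}). In fact, their coordinates lie in every maximal Hardy field, a conclusion that to our knowledge is new even for gradient flows. If $\lambda<L$ and $\phi$ is nonsmooth, then already the analogue of Thom's conjecture fails, and it fails for strongly convex problems (Theorem \ref{spiral}).

The proof does not use \cite{Ding,Def}. We approximate the trajectory as well as possible by curves with coordinates in a Hardy field and show that the error is zero. Section \ref{sec2} contains the estimates for the rescaled error. They build on Kurdyka's talweg argument \cite{Ku}, on its use for moving sets in \cite{DD}, and on the quotients of the potential by a power of the radius from \cite{KMP}. In Section \ref{sec3} these estimates are combined with a symmetry of the linearized system and with the theory of maximal Hardy fields of Aschenbrenner, van den Dries and van der Hoeven. Section \ref{sec4} contains the counterexample.

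We now collect the tools. In an ordered field containing $\R$ we write $u\preceq u_1$ if $|u|\le C|u_1|$ for some real $C$, and $u\prec u_1$ or $u=o(u_1)$ if $C|u|<|u_1|$ for all real $C$. Further, $u\asymp u_1$ means $u\preceq u_1\preceq u$. For vectors these symbols refer to the norms. We use cell decomposition, piecewise monotonicity and semialgebraic choice over real closed fields freely; see \cite{BCR}.

\begin{definition}
A \emph{Hardy field} is a field of germs at $+\infty$ of real functions that is closed under differentiation. It is ordered by eventual sign. It is \emph{maximal} if no other Hardy field contains it.
\end{definition}

Fix an arbitrary maximal Hardy field, and let $K$ be its subfield of germs that are differentially algebraic over $\R$. We use the following known facts.

\begin{theorem}\label{hardy}
\begin{enumerate}
\item[(i)] $K$ is a real closed Hardy field containing $\R(t)$. It is closed under $\exp$, $\log$ and integration.
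\item[(ii)] If $f\in K$ tends to $+\infty$, then every element of $K$ is bounded by an iterated exponential of $f$.
\item[(iii)] Let $F$ be an ordered field extension of $K$ of finite transcendence degree. Suppose that the derivation of $K$ extends to a derivation $D:F\to F$ with kernel $\R$ such that $Du>0$ whenever $u>\R$. Then $F=K$.
\end{enumerate}
\end{theorem}

For (i) and (ii) see \cite{Bo,Ro}. Statement (iii) is deep. By \cite{ADH3}, maximal Hardy fields have the intermediate value property for differential polynomials, and this property clearly passes to $K$. By \cite{ADH2}, $K$ is therefore an $\omega$-free newtonian Liouville closed $H$-field. Such a field has no proper differentially algebraic $H$-field extension with the same constants \cite[Theorem 16.0.3]{ADH1}, and the field $F$ in (iii) is an extension of this kind.

We write $u'$ for the derivative of a germ, and $u^\dagger=u'/u$. A germ is \emph{integrable} if $\int^{\infty}|u|<+\infty$, and \emph{active} if it is positive and not integrable. Every integrable germ in $K$ is $\prec$ every active one. If $a\in K^n$ is bounded, then $a'$ is integrable, and so $a'\prec1$. L'H\^opital's rule gives, for $R,S\in K$,
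\begin{align}
\|a\|\le R,\ R\not\asymp1\quad&\Longrightarrow\quad\|a'\|\le2|R'|,\label{lh1}\\
\|a\|\le S,\ S\succ1\quad&\Longrightarrow\quad\|a'\|\le2S^\dagger(\|a\|+n/S).\label{lh2}
\end{align}
For \eqref{lh2}, apply \eqref{lh1} to $\log|a_i|$ if $|a_i|\ge1/S$, and to $a_i$ otherwise.

A set or function that is semialgebraic over $K$ is described by finitely many germs. It can therefore also be read as a real object depending on a large time $t$. By quantifier elimination, a first-order statement about such objects holds over $K$ if and only if it holds over $\R$ for all large $t$. In particular, \emph{a semialgebraic inequality that holds at all $a\in K^n$ holds at all points of $\R^n$ for all large $t$.}

Let $F\subseteq\K$ be real closed fields containing $\R$. We denote by $F\langle u\rangle$ the real closure of $F(u)$ in $\K$. If $u\in\K\setminus F$, then every nonzero $y\in F\langle u\rangle$ satisfies
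\begin{equation}\label{val}
y\asymp b\prod_j|u-\theta_j|^{\ell_j}\quad\text{for some }b,\theta_j\in F\text{ and }\ell_j\in\Q.
\end{equation}
Indeed, two terms of an algebraic equation for $y$ over $F[u]$ must be $\asymp$, and their coefficients split into linear and quadratic factors.

By a \emph{cut} we mean a partition of $K^{>0}$ into a nonempty lower part and a nonempty upper part, both invariant under multiplication by positive reals. A closed interval \emph{straddles} the cut if it meets both parts. Let $G$ be a convex additive subgroup with $\R\subseteq G\subsetneq K$. Then $G'=\{f':f\in G\}$ is a proper convex subgroup as well. We associate three cuts with $G$:
\begin{itemize}
\item $\fa_+$, with upper part $\{e^f:f>G\}$;
\item $\fa_-$, with lower part $\{e^{-f}:f>G\}$;
\item $\fb$, with lower part $G'\cap K^{>0}$.
\end{itemize}

\begin{lemma}\label{cuts}
Let one of the cuts $\mathfrak c,\mathfrak d$ be $\fb$, and let the other be $\fa_+$ or $\fa_-$. Let $\chi$ be a positive semialgebraic function over $K$ on an interval straddling $\mathfrak c$. Then $\chi$ maps some interval straddling $\mathfrak c$ into a closed interval that lies on one side of $\mathfrak d$.
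\end{lemma}

\begin{proof}
Apply \eqref{val} to an element that fills $\mathfrak c$ in a real closed extension of $K$. We obtain $C^{-1}br^\ell\le\chi(r)\le Cbr^\ell$ on an interval straddling $\mathfrak c$, with $C$ real, $b\in K$ and $\ell\in\Q$. The claim follows unless $\ell\ne0$ and $r\mapsto br^\ell$ carries $\mathfrak c$ to $\mathfrak d$. In that case $G'$ is invariant under multiplication by $e^f$ for $f\in G$.

If $G$ contains some $f\to+\infty$, then $(e^f)'=e^ff'\in G'$, hence $e^f\in G$. Iterating, we get $G=K$ from Theorem \ref{hardy}(ii), which was excluded. Otherwise $G$ consists of the bounded germs. Then there is a $\preceq$-largest integrable germ $\delta>0$ or a $\preceq$-smallest active germ $\nu$. This is impossible, because $\delta/(\int_t^\infty\delta)^{1/2}$ is integrable and $\nu/\!\int^t\nu$ is active.
\end{proof}

Derivations on subfields of $\K$ are allowed to take values in $\K$. We say that a derivation $\xi$ is \emph{tame on} a set $U$ if $\xi y\preceq y$ for all $y\in U$. The next lemma is a finitary version of the extension theorems for monotone derivations; compare \cite[Chapter 6]{ADH1}.

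\begin{lemma}\label{der}
Let $\R\subseteq F\subseteq F_1\subseteq\K$ be real closed fields, with $F_1$ of finite transcendence degree over $F$. Let $U\subseteq F_1$ be finite.
\begin{enumerate}
\item[(i)] Suppose that $F_1=F\langle u\rangle\neq F$. There is $\theta_0\in F$ with the following property. For every $\theta\in F$ with $u-\theta\preceq u-\theta_0$ there is a finite $U_0\subseteq F$ such that every derivation on $F_1$ which is tame on $U_0\cup\{u-\theta\}$ is tame on $U$.
\item[(ii)] There is a finite $U_0\subseteq F$ such that every derivation on $F$ which is tame on $U_0$ extends to a derivation on $F_1$ which is tame on $U$.
\item[(iii)] Let $u\in F_1\setminus F$. There is $\theta_0\in F$ such that, for every $\theta\in F$ with $u-\theta\preceq u-\theta_0$, some derivation $\xi$ on $F_1$ vanishes on $F$, is tame on $U$ and satisfies $\xi u=u-\theta$.
\end{enumerate}
\end{lemma}

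\begin{proof}
(i) Derivations extend uniquely to the algebraic closure $F_1[i]$ of $F(u)$. Call $y\in F_1[i]$ \emph{controlled} if tameness on a suitable finite subset of $F(u)$ implies $\xi y\preceq y$. Products of controlled elements are controlled. Let $F_2$ be a maximal field between $F(u)$ and $F_1[i]$ that consists of controlled elements. We claim that $F_2=F_1[i]$.

Otherwise take $y\notin F_2$ of least degree $d$ over $F_2$, with minimal polynomial $Q$. Polynomials of degree less than $d$ split over $F_2$. Hence the zeros $\theta_j$ of $Q'$ lie in $F_2$, and we contradict maximality once we show that $y-\theta$ is controlled for each $\theta\in F_2$.

Assume first that $|y-\theta|\le|y-\theta_j|$ for all $j$, and write $Q(Y)=\sum_kb_k(Y-\theta)^k$. Expanding $Q'(Y)=d\prod_j((Y-\theta)+(\theta-\theta_j))$ shows that $b_k(y-\theta)^k\preceq(y-\theta)Q'(y)$ for $k\ge1$. Since $Q(y)=0$, this also holds for $k=0$. The identity
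\[
Q'(y)\,\xi(y-\theta)=-\sum_k(\xi b_k)(y-\theta)^k
\]
now shows that $y-\theta$ is controlled. For any other $\theta$, let $\theta_j$ be the zero of $Q'$ nearest to $y$. Then $y-\theta=(y-\theta_j)+(\theta_j-\theta)$, and both summands are controlled and $\preceq y-\theta$. This proves the claim.

We may thus assume that $U\subseteq F(u)$. Its elements are products of integer powers of elements of $F$ and of finitely many factors $u-\theta_j$ or $(u-\theta_j)^2+b_j^2$, with $\theta_j,b_j\in F$. Let $\theta_0$ be the $\theta_j$ nearest to $u$. For $\theta$ as in the statement, both summands in $u-\theta_j=(u-\theta)+(\theta-\theta_j)$ are $\preceq u-\theta_j$. This gives (i).

(ii) Use (i) and induction on the transcendence degree, setting $\xi(u-\theta_0)=0$ at each step.

(iii) Apply (ii) to $F\langle u\rangle\subseteq F_1$, and then (i) to $F\subseteq F\langle u\rangle$.
\end{proof}

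We will use the chain rule for derivations in the following form. Let $S$ be a smooth semialgebraic manifold and $\chi$ a smooth semialgebraic map on $S$, both defined over $F$. If $a$ is a $\K$-point of $S$ and $\xi$ vanishes on $F$, then $\xi a$ is tangent to $S$ and $\xi(\chi(a))=D\chi(a)\,\xi a$.

\section{Asymptotic analysis}\label{sec2}

In this section and the next, $\phi$ and $\psi$ are semialgebraic. We put
\[
h=\phi+\tfrac\lambda2\|\cdot\|^2,\qquad g=\tfrac\lambda2\|\cdot\|^2-\psi,\qquad P=\nabla h^*=(\lambda\,\mathrm{Id}+\partial\phi)^{-1},
\]
where $h^*$ is the Fenchel conjugate. We assume that one of the following conditions holds:
\begin{enumerate}
\item[(A)] $g$ is strongly convex, as is the case when $\lambda>L$;
\item[(B)] $\phi$ is real-valued and has a Lipschitz gradient.
\end{enumerate}

\begin{definition}
A \emph{strong global solution} of \eqref{dyn} is a locally absolutely continuous pair $(x,v)$ on $[0,+\infty)$ that satisfies the inclusion everywhere and the equation almost everywhere.
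\end{definition}

As in \cite{AS,AAS}, we pass to the variable $z=\lambda x+v$. Then $x=Pz$, and \eqref{dyn} becomes the globally Lipschitz equation $\dot z=\nabla g(Pz)-z$. To treat finite times as well, we fix $m\in K\setminus\{0\}$ and study a solution, defined for large $t$, of
\begin{equation}\label{ode}
\dot z=X(z),\qquad X(z)=m\,\big(\nabla g(Pz)-z\big).
\end{equation}

A \emph{rescaling} is given by $\gamma\in K^n$ and $\rho,\tau\in K^{>0}$ with $\tau\succ1$. As a function of the new time $\tau$, the curve $w=(z-\gamma)/\rho$ solves
\begin{equation}\label{resc}
\dot w=W(w),\qquad W(w)=\frac{X(\gamma+\rho w)-\gamma'-\rho'w}{\rho\,\tau'}.
\end{equation}
When working with a fixed rescaling we call the new time $t$ again and take all derivatives with respect to it. Parts (i) and (ii) of Theorem \ref{hardy}, and hence Lemma \ref{cuts}, remain valid after this change of time.

Conditions (A) and (B) enter the proof only through the following lemma.

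\begin{lemma}\label{struct}
There is a real $\kappa\ge1$ for which the following statements hold.
\begin{enumerate}
\item[(i)] For every rescaling there is a function $E$, semialgebraic over $K$ and locally Lipschitz in $(t,w)$, whose Clarke subgradients $\zeta$ with respect to $w$ satisfy
\begin{equation}\label{angle}
\|\zeta\|\le\kappa\|W(w)\|,\qquad\langle\zeta,W(w)\rangle\le-\kappa^{-1}\|W(w)\|^2.
\end{equation}
\item[(ii)] Let $\K\supseteq K$ be real closed and let $a\in\K^n$. There are matrices $A$ and $M$ over $\K$ such that $M$ and $MA$ are symmetric, the eigenvalues of $M$ lie in $[\kappa^{-1},\kappa]$, and $\xi(X(a))=A\,\xi a$ for every derivation $\xi$ on $K\langle a\rangle$ that vanishes on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $u=\gamma+\rho w$ we have $W=\frac{m}{\rho\tau'}(\nabla g(Pu)-su-b)$ for some $s\in K$ and $b\in K^n$. We set $E=\frac{m}{\rho^2\tau'}E_1(u)$, where $E_1$ is chosen as follows.

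Under (A), let $E_1(u)=s^{-1}g^*(su+b)-h^*(u)$. If $s=0$, replace the first term by $\langle\nabla g^*(b),u\rangle$. Then
\[
\nabla E_1(u)=\nabla g^*(su+b)-\nabla g^*\big(\nabla g(Pu)\big),
\]
and \eqref{angle} holds because $\nabla g^*$ is Lipschitz and strongly monotone.

Under (B), let $E_1(u)=s\,h(Pu)+\langle b,Pu\rangle-g(Pu)$. Then $\nabla E_1(u)=DP(u)(su+b-\nabla g(Pu))$ almost everywhere, and \eqref{angle} holds because $P$ is Lipschitz and strongly monotone.

(ii) Let $f$ be $g$ or $h^*$. Partition $\R^n$ into smooth semialgebraic cells on which $\nabla f$ is smooth. At a point of a cell with tangent space $T$, the derivative of $\nabla f$ along the cell is a uniformly bounded map $T\to T\oplus T^\perp$ with blocks $B_1,B_2$. The block $B_1$ is symmetric, since the form $\langle\nabla f,dx\rangle$ is exact. This derivative is therefore the restriction to $T$ of the symmetric matrix
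\[
\begin{pmatrix}B_1&B_2^{\top}\\B_2&C\,\mathrm{Id}\end{pmatrix}.
\]
If $f$ is strongly convex and $C$ is a large constant, this matrix is uniformly positive definite. These statements transfer to $\K$. By the chain rule we can take $A=m(H_gH_{h^*}-\mathrm{Id})$, where $H_g$ and $H_{h^*}$ are the matrices just constructed at $Pa$ and $a$. Finally, put $M=H_g^{-1}$ under (A) and $M=H_{h^*}$ under (B).
\end{proof}

For the rest of this section we fix a rescaling, with its $w$, $W$ and $E$. Let $\cL$ denote either of the two one-sided time derivatives along solutions of \eqref{resc}. Since $E$ is a locally Lipschitz semialgebraic function of $w$ and of finitely many germs, $\cL E$ exists and is semialgebraic over $K$. For $a\in K^n$ the value $E(a)$ is a germ in $K$, and
\begin{equation}\label{key}
\cL E(a)\le E(a)'-\kappa^{-1}\|W(a)\|^2+\kappa\|W(a)\|\,\|a'\|.
\end{equation}
To see this, let $u$ be the solution with $u(t)=a(t)$. By Lebourg's mean value theorem, $E(s,u(s))-E(s,a(s))=\langle\zeta_s,u(s)-a(s)\rangle$, where every cluster point of $\zeta_s$ as $s\to t$ satisfies \eqref{angle} at $a(t)$. Dividing by $s-t$ gives \eqref{key}.

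The first part of the next lemma is an inequality of Bochnak--\L{}ojasiewicz type.

\begin{lemma}\label{levels}
\begin{enumerate}
\item[(i)] There are a finite set $\cE\subseteq K$ and a real $C_0>0$ such that $\dist(E(a),\cE)\le C_0\|a\|\,\|W(a)\|$ for all $a\in K^n$.
\item[(ii)] Let $e\in K$ and $r\in K^{>0}$, and let $l>0$ be real. Consider the set of all $d>0$ for which some $a\in K^n$ satisfies
\[
\|a\|\le r,\qquad|E(a)-e|=d,\qquad r\|W(a)\|\le ld.
\]
This set contains no interval $[d_1,d_2]$ with $d_1\prec d_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise, by the compactness theorem, some real closed extension of $K$ contains a point $a$ with $E(a)-e\succ\|a\|\,\|W(a)\|$ for all $e\in K$. Lemma \ref{der}(iii) gives a derivation $\xi$ that vanishes on $K$ and satisfies $\xi a\preceq a$ and $\xi(E(a))=E(a)-e$ for some $e\in K$. But $|\xi(E(a))|\le\kappa\|W(a)\|\,\|\xi a\|$ by \eqref{angle} and the chain rule, a contradiction.

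(ii) Suppose that there is such an interval, and choose $a(d)$ semialgebraically. On a subinterval, again with infinite ratio of its endpoints, the coordinates $a_i(d)$ are $C^1$ and monotone. Let $\Phi=\sum_i\pm a_i$, with signs that make each term nondecreasing. Then $|\Phi|\le nr$. Differentiating $|E(a(d))-e|=d$ gives $1\le\kappa\|W(a(d))\|\,\partial_d\Phi$. By the mean value theorem, $\Phi(2d)-\Phi(d)\ge r/(2\kappa l)$. Since $d$ can be doubled arbitrarily often, this contradicts $|\Phi|\le nr$.
\end{proof}

From now on, assertions about $w(t)$ refer to all sufficiently large $t$.

\begin{lemma}\label{trap}
Let $R\in K^{>0}$ satisfy $R\not\asymp1$ and $\|w\|\le R$.
\begin{enumerate}
\item[(i)] Let $e\in K$. If $W(a)\succ R'$ whenever $\|a\|\le R$ and $E(a)=e$, then $E(w)-e$ has a constant nonzero sign.
\item[(ii)] Let $R\succ1$, let $J\subseteq K$ be closed and semialgebraic, and let $\nu\succ R'$ be positive. If $\|W(a)\|\ge\nu$ whenever $\|a\|\le R$ and $E(a)\in J$, then $E(w)$ stays in one of the intervals that make up $K\setminus J$.
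\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{lh1} and \eqref{key}, both one-sided derivatives of $E(w)-e$ are negative at each of its zeros. So there is at most one zero at large times.

(ii) Let $J_0$ be the set of values in $J$ that $E$ takes on the ball $\|a\|\le R$. For $e\in J_0$ choose semialgebraically a minimizer $a(e)$ of $\|W\|$ on $\{\|a\|\le R,\ E(a)=e\}$. Finitely many points of $J$ divide $K$ into open intervals, each contained in $K\setminus J$, in $J\setminus J_0$ or in $J_0$. We arrange that on intervals of the last kind the coordinates of $a(e)$ are monotone in $e$ and $C^1$ in $(t,e)$. By (i), $E(w)$ stays in one of these intervals. It remains to exclude the intervals contained in $J_0$.

On such an interval define $\Phi(e)=\sum_i\pm a_i(e)$ as in the previous proof. Then $|\Phi|\le nR$, and $\kappa\|W(a)\|\,\partial_e\Phi\ge1$ at all points $a$ of the ball with $E(a)=e$. At these points \eqref{lh1} and \eqref{key} give
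\[
\cL(\Phi\circ E)(a)=\Phi(E(a))'+\partial_e\Phi\cdot\big(\cL E(a)-E(a)'\big)\le2nR'-\frac{\nu}{2\kappa^2}.
\]
Since $\nu\succ R'$, integration along $w$ contradicts $|\Phi|\le nR$.
\end{proof}

\begin{lemma}\label{rate}
Suppose that $\|w\|\le R$ for every positive $R\succ1$ in $K$. Then $\int_t^{\infty}\|\dot w\|$ is bounded by an element of $K$ that tends to zero.
\end{lemma}

\begin{proof}
We use Lemma \ref{cuts} for the group $G$ of bounded germs, so that $G'$ consists of the integrable germs. For $d>0$ put
\[
\chi(d)=\min\Big\{t,\ \inf\big\{1+\|a\|+\|W(a)\|/d:\ \dist(E(a),\cE)=d\big\}\Big\}.
\]
By Lemma \ref{levels}(ii), $\chi$ is not bounded by a real number on any interval straddling $\fb$. Hence $\chi\ge N\succ1$ on some $[\delta,\nu]$, with $\delta$ integrable and $\nu$ active. We enlarge $\delta$ so that $\delta\ge|(1/N)'|$, that is, $N\delta\ge N^\dagger$. Let $R=\log\int^t\min\{\nu,N^\dagger\}$. If $\|a\|\le R$ and $\dist(E(a),\cE)\ge\delta$, then the bound on $\chi$ and Lemma \ref{levels}(i) give
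\[
\|W(a)\|\ge\min\Big\{\frac{N\delta}2,\frac{\nu}{C_0R}\Big\}\succ R'.
\]
We apply Lemma \ref{trap}(ii) and multiply $\delta$ by a constant. This yields $e\in\cE$ such that $H=E-e$ satisfies $|H(w)|\le\delta$.

For $S\ge1$ let $\eta(S)$ be the least $\eta\ge\delta$ such that
\begin{equation}\label{eta}
\delta\,\cL(H/\delta)(a)\le-\kappa^{-1}\|W(a)\|^2+\eta\,(\delta+\|W(a)\|)
\end{equation}
whenever $\|a\|\le S$ and $|H(a)|\le\delta$. By \eqref{key}, at a single point $a$ the value $\eta=|(H(a)/\delta)'|+\kappa\|a'\|$ suffices. Thus $\eta(S)$ exists, and it is integrable for bounded $S$. By Lemma \ref{cuts} it is integrable for some $S\succ1$. So \eqref{eta} holds along $w$ with an integrable $\eta$.

Choose an integrable $\delta_1>0$ with $\delta_1\succ\eta$. Then
\[
\frac{d}{dt}\frac{H(w)}{\delta_1}\le\Big|\Big(\frac\delta{\delta_1}\Big)'\Big|-\frac{\|\dot w\|^2}{\kappa\delta_1}+\delta_1+\|\dot w\|
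\le\Big|\Big(\frac\delta{\delta_1}\Big)'\Big|+(1+\kappa)\delta_1-\|\dot w\|.
\]
Integration gives $\int_t^\infty\|\dot w\|\le2\delta/\delta_1+(1+\kappa)\int_t^\infty\delta_1$.
\end{proof}

\begin{lemma}\label{scales}
Suppose that $I=\{\rho\in K^{>0}:\|w\|=O(\rho)\}$ has no $\preceq$-least element.
\begin{enumerate}
\item[(i)] Let $G\ne K$ be a convex subgroup containing $t$. Then $I$ is not the upper part of $\fa_+$ or of $\fa_-$.
\item[(ii)] Suppose that $e^{\varepsilon t}\in I$ and $e^{-\varepsilon t}\notin I$ for all real $\varepsilon>0$. Then for every real $c>0$ there is a nonzero $a\in K^n$ with $\big|\log\|a\|\big|\le ct$ and $\|W(a)\|\le c\|a\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that $I$ is the upper part of $\fa_+$, or the upper part of $\fa_-$, or as in (ii). Note that $\|w\|=o(\rho)$ for every $\rho\in I$.

\emph{Step 1: an energy inequality.} For every $\rho\in I$ there is $R\in I$ with $R\not\asymp1$ and $RR'\prec\rho^2$. In the three cases one can take, respectively, $R=\rho^{1/2}$, $R=\min\{\rho,e^{-t}\}^2$, and any $R\not\asymp1$ in $I$ with $R\prec\min\{\rho,e^t\}$.

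Call a gap between consecutive points of $\cE$ \emph{long} if its length is $\rho^2$ with $\rho\in I$. By Lemmas \ref{levels}(i) and \ref{trap}(i), $E(w)$ stays on one side of the midpoint of each long gap. Hence there are $e\in\cE$ and a positive $\rho_0\notin I$ such that $H=E-e$ satisfies
\begin{equation}\label{H1}
|H(w)|\le\dist(E(w),\cE)+\rho_0^2\le C_0\|w\|\,\|\dot w\|+\rho_0^2.
\end{equation}
Let $R\in I$ with $R\succ1$. Lemma \ref{trap}(ii) applies to $J=\{u:\dist(u,\cE)\ge R^3\}$, because $R^2\succ R'$. Therefore
\begin{equation}\label{H2}
|H(w)|\le2R^3\qquad\text{for all }R\in I\text{ with }R\succ1.
\end{equation}
For $S\succ1$ let
\[
\mathcal A_S=\big\{a:\ \|a\|\le S,\ |H(a)|\le S,\ |H(a)|\le C_0\|a\|\,\|W(a)\|+\rho_0^2\big\}.
\]
The curve $w$ lies in $\mathcal A_S$ as soon as $S^{1/4}\in I$. We apply \eqref{lh2} to $a$ and to $H(a)$, and use \eqref{key} and Young's inequality. On $\mathcal A_S$ this gives
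\begin{equation}\label{H3}
\cL H(a)\le-\frac{\|W(a)\|^2}{2\kappa}+C_1(S^\dagger)^2\|a\|^2+C_1\big(1+(S^\dagger)^2\big)\Big(\rho_0^2+\frac1S\Big),
\end{equation}
with a real constant $C_1$ that does not depend on $S$.

\emph{Step 2: proof of (ii).} Suppose that the conclusion fails for some $c$. Take $S=e^{\varepsilon t}$ with $0<\varepsilon\le\min\{c,1\}$, and put $\rho_1^2=\rho_0^2+e^{-\varepsilon t}$. Then $\rho_1\notin I$, $|\rho_1^\dagger|\le\varepsilon$ and $\|w\|\le\|\dot w\|/c+\rho_1$. For small $\varepsilon$, \eqref{H1} and \eqref{H3} yield
\[
\frac d{dt}H(w)\le-c_1\big(\|\dot w\|^2+\|w\|^2+|H(w)|\big)+C_2\rho_1^2,
\]
with real constants $c_1,C_2>0$ independent of $\varepsilon$. If also $\varepsilon\le c_1/8$, then $u=H(w)/\rho_1^2$ satisfies
\[
\dot u\le-c_1\frac{\|\dot w\|^2+\|w\|^2}{\rho_1^2}-\frac{3c_1}4|u|+C_2.
\]
Thus $u$ is bounded above. It is also bounded below, since otherwise $|u|$ would grow at least like $e^{c_1t/2}$, whereas $|u|\le e^{2\varepsilon t}$. Integration now gives $\int_t^{t+1}(\|\dot w\|^2+\|w\|^2)=O(\rho_1(t)^2)$. Hence $\|w\|=O(\rho_1)$, which contradicts $\rho_1\notin I$.

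\emph{Step 3: preparations for (i).} Let $I$ be the upper part of $\fa_+$ or $\fa_-$. For $S\ge e^t$ let $\mu(S)$ be the least $\mu\ge1$ such that
\[
\cL H(a)\le-\frac{\|W(a)\|^2}{2\kappa}+\mu^2\Big(\|a\|^2+\rho_0^2+\frac1S\Big)\qquad\text{on }\mathcal A_S.
\]
By \eqref{H3} we have $\mu(S)\preceq S^\dagger$, so $\mu(S)\in G'$ when $\log S\in G$. Lemma \ref{cuts} provides $S$ with $\log S>G$ and $\mu:=\mu(S)\in G'$. Put $\rho_1^2=\mu^2(\rho_0^2+1/S)$. Since $1\le\mu\le\exp\int^t\mu$, we have $\log\mu\in G$. Hence $\rho_0\le\rho_1\notin I$.

Let $l=16\kappa$, and let $\Sigma$ be the set of pairs $(r,\beta)$ of positive elements for which some $a$ satisfies
\[
\|a\|\le r,\qquad|H(a)|=\beta r^2,\qquad r\|W(a)\|\le l|H(a)|.
\]
Over an interval straddling the cut defined by $I$, the set $\Sigma$ is a finite union of graphs and bands. By Lemma \ref{levels}(ii), the two boundaries of each band are positive, finite and $\asymp$ to each other. We apply Lemma \ref{cuts} to the graphs and to these boundaries. It follows that $\Sigma$ is disjoint from a box $[\rho_-,\rho_+]\times[\sigma_-/2,2\sigma_+]$ with $\rho_-\notin I$, $\rho_+\in I$, $\sigma_-\in G'$ and $\sigma_+>G'$.

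We define two auxiliary germs $p$ and $q$.
\begin{itemize}
\item In the case of $\fa_+$, let $p=0$ and $q=1+\rho_-+\rho_1$. Then $q^\dagger\in G'$.
\item In the case of $\fa_-$, let $p=\rho_-+\rho_1$ and $q=0$, with the convention $q^\dagger=0$. Then $p=e^{-f}$ with $f>G$, and $G'<f'\le1/p$. We decrease $\sigma_+$ so that $\sigma_+\le f'/l^2$.
\end{itemize}
In both cases we increase $\sigma_-$ within $G'$ so that $\sigma_-\ge\mu+|q^\dagger|$. Along the trajectory put
\[
V=H(w)+p,\qquad r=(\|w\|^2+q^2)^{1/2},\qquad Q=(\|\dot w\|^2+|p'|)^{1/2},\qquad\beta=V/r^2.
\]
If $r=0$, then $V>0$ by \eqref{H1}, and we set $\beta=+\infty$. The choice of $\mu$, $p$ and $q$ gives
\begin{equation}\label{V}
\dot V\le-\frac{Q^2}{2\kappa}+\mu^2r^2.
\end{equation}
We claim that, for some real $c_2>0$,
\begin{align}
\sigma_-\le|\beta|\le\sigma_+\quad&\Longrightarrow\quad rQ\ge l|V|/2,\label{mid}\\
|\beta|\ge\sigma_+\quad&\Longrightarrow\quad Q^2\ge c_2\sigma_+|V|.\label{fast}
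\end{align}
If $p\ge|V|/2$, then $Q^2\ge|p'|\ge l^2\sigma_+|V|/2$, and both implications follow. So let $p<|V|/2$, which implies $|V|/2\le|H(w)|\le2|V|$.

Under the hypothesis of \eqref{mid} we have $\rho_-\le r\le\rho_+$. In the case of $\fa_-$ the lower bound follows from $r^2\ge p/\sigma_+\ge p^2$. Thus $(r,|H(w)|/r^2)\notin\Sigma$, and so $r\|\dot w\|\ge l|H(w)|$. Under the hypothesis of \eqref{fast} we have $\rho_0^2\le|V|/4$. Then \eqref{H1} gives $|V|\le4C_0rQ$, and hence $Q^2\ge\sigma_+|V|/(4C_0)^2$. This proves the claim.

\emph{Step 4: proof of (i).} From \eqref{V} and $|\dot r|\le Q+|q^\dagger|r$ we obtain
\begin{equation}\label{beta}
\dot\beta\le-\frac{Q^2}{4\kappa r^2}+5\kappa(\beta^2+\sigma_-^2).
\end{equation}
By \eqref{mid} and the choice of $l$, we have $\dot\beta\le-\beta^2$ whenever $\sigma_-\le|\beta|\le\sigma_+$. Since $\sigma_\pm\ge1$, we have $\sigma_\pm'\prec\sigma_\pm^2$. So the four levels $\pm\sigma_-,\pm\sigma_+$ can only be crossed downwards. Moreover, $|\beta|$ cannot remain in $[\sigma_-,\sigma_+]$, where $1/\beta$ is bounded and increases at least at unit speed. Three possibilities remain.

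I. $|\beta|\le\sigma_-$ for all large $t$. Then \eqref{beta} gives $\frac d{dt}(\beta/\sigma_-)\le-Q/r+C\sigma_-$ with a real $C$. Hence $|\log r|$ is bounded by some $f_1\in G$. In the case of $\fa_+$ this contradicts $e^{f_1}\notin I$. In the case of $\fa_-$ it contradicts $e^{-f_1}\in I$.

II. $\beta\ge\sigma_+$ for all large $t$. Since $\mu\prec\sigma_+$, \eqref{V} and \eqref{fast} give $\dot V\le-c_3\sigma_+|V|$ with a real $c_3>0$. Hence $\|w\|^2\le V\le e^{-f_1}$ for some $f_1>G$. This contradicts $e^{-f_1/2}\notin I$.

III. $\beta\le-\sigma_+$ for all large $t$. The same differential inequality gives $|V|\ge e^{f_1}$ for some $f_1>G$. This contradicts \eqref{H2} with $R=e^{f_1/4}$.
\end{proof}

\section{Non-oscillation of the trajectory when the data are semialgebraic}\label{sec3}

We return to the solution $z$ of \eqref{ode} and to its original time. Consider the set of accuracies to which $z$ can be approximated from $K^n$:
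\[
I=\{\rho\in K^{>0}:\ \|z-\gamma\|=O(\rho)\text{ for some }\gamma\in K^n\}.
\]
It is nonempty by Gronwall's inequality. It has no $\preceq$-least element. Indeed, if $w=(z-\gamma)/\rho$ is bounded, then Lemma \ref{rate} shows that $w$ has a limit $w_\infty$ and that $\|z-\gamma-\rho w_\infty\|$ is bounded by an element of $K$ which is $\prec\rho$.

We call $\gamma\in K^n$ a \emph{best approximation} if $\|z-\gamma\|=O(\rho)$ for all $\rho\in I$. We show first that a best approximation is exact, and then that one exists. Both proofs take place in an ultrapower $\K$ of the ordered differential field $K$. The relations $\preceq$ and $\prec$ in $\K$ still refer to ordinary real constants.

\begin{lemma}\label{exact}
If $\gamma$ is a best approximation, then $z(t)=\gamma(t)$ for all large $t$.
\end{lemma}

\begin{proof}
Let $Y(y)=X(\gamma+y)-\gamma'$, so that $z-\gamma$ solves $\dot y=Y(y)$.

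Suppose first that $I=K^{>0}$. If $Y_i(0)\neq0$ for some $i$, then the derivative of $z_i-\gamma_i$ is asymptotic to $Y_i(0)$. So $|z_i-\gamma_i|$ is asymptotic to a positive element of $K$, which is impossible. Hence $Y(0)=0$. By Gronwall's inequality, either $z=\gamma$ or $\|z-\gamma\|$ is bounded below by a positive multiple of $\exp(-C\int^t|m|)\in K$. The latter is again impossible.

It remains to show that $I\ne K^{>0}$ leads to a contradiction.

\emph{Step 1: the shape of the cut.} For $f\in K$ let $D_f$ be the set of $u\ge0$ such that $e^{f-u}$ and $e^{f+u}$ are both in $I$ or both outside $I$. Suppose that $D_f$ is closed under doubling. Then it is the nonnegative part of a convex subgroup $G$ with $\R\subseteq G\subsetneq K$, and $e^{-f}I$ is the upper part of $\fa_+$ or $\fa_-$. Consider $w=e^{-f}(z-\gamma)$. If $G$ contains a germ tending to $+\infty$, we take it as the new time and contradict Lemma \ref{scales}(i). Otherwise $G$ consists of the bounded germs. Then Lemma \ref{rate} shows that $w$ is bounded, which excludes $\fa_+$. The cut $\fa_-$ is excluded because $I$ has no least element.

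So for each $f$ there is $\tau_f\in D_f$ with $2\tau_f\notin D_f$, and necessarily $\tau_f\succ1$. Let $B\subseteq K$ be finite and nonempty, and let $j\ge4$ be an integer. Choose $f_0\in B$ for which $\tau:=\tau_{f_0}$ is smallest. There is a real $s$ such that $f_1=f_0+s\tau$ satisfies
\[
e^{f_1+\varepsilon\tau}\in I\quad\text{and}\quad e^{f_1-\varepsilon\tau}\notin I\qquad\text{for all real }\varepsilon>0.
\]
Apply Lemma \ref{scales}(ii), with $c=1/j$, to the rescaling $(\gamma,e^{f_1},\tau)$. We obtain $y\in K^n$ such that $r=\|y\|$ satisfies $|\log r-f_1|\le\tau/j$ and $\|Y(y)-f_1'y\|\le\tau'r/j$. By L'H\^opital's rule,
\begin{equation}\label{res}
\|Y(y)-r^\dagger y\|\le\frac{3\tau'r}j,\qquad|\log r-f|\ge\frac\tau2,\qquad|r^\dagger-f'|\ge\frac{\tau'}3\qquad(f\in B).
\end{equation}
We pass to an ultrapower along an ultrafilter on the directed set of pairs $(B,j)$ that contains all its tails. This gives $y\in\K^n$, $r=\|y\|$ and $\sigma=r^\dagger$ such that $r$ is not $\asymp$ to any element of $K$, and
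\begin{equation}\label{res2}
Y(y)-\sigma y\prec(\sigma-b)\,r\qquad\text{for all }b\in K.
\end{equation}

\emph{Step 2: for each $\theta\in K\langle r\rangle$ there is $b\in K$ with $\sigma-b\preceq\sigma-\theta$.} Suppose not. Then $\theta\notin K$, so $r\in K\langle\theta\rangle$. By \eqref{val}, for some $b\in K$ the difference $\theta-b$ is not $\asymp$ to any element of $K$. Using \eqref{val} in $K\langle r\rangle$ we get
\[
\sigma-b\asymp\theta-b\asymp b_1r^\ell\qquad\text{with }b_1\in K\setminus\{0\},\ \ell\ne0.
\]
Choose $\rho\in K^{>0}$ with $\rho^\dagger=b$. Choose $k\in K$ with $k\not\asymp1$ and $k'=b_1\rho^\ell$. Then $u=(r/\rho)^{-\ell}$ satisfies $u'\asymp k'$. For almost all indices, \eqref{res} shows that the germ representing $u$ is neither $\asymp1$ nor $\asymp k$. This contradicts L'H\^opital's rule. Since $\sigma\notin K$, it follows in particular that $\sigma\notin K\langle r\rangle$.

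\emph{Step 3: the symmetry.} Let $y_0\in\R^n$ be the unit vector with $y/r-y_0\prec1$. Let $U$ consist of the coordinates of $y/r-y_0$ and of $Y(y)-\sigma y$. By Step 2 and Lemma \ref{der}(iii), there are $b\in K$ and derivations $\eta,\xi$ on $K\langle y,\sigma\rangle$ with the following properties:
\begin{itemize}
\item $\eta$ vanishes on $K\langle r\rangle$, is tame on $U$, and $\eta\sigma=\sigma-b$;
\item $\xi$ vanishes on $K$, is tame on $U\cup\{\sigma-b\}$, and $\xi r=r$.
\end{itemize}
For $\xi$ we have used that $r\preceq r-\theta_0$ for all $\theta_0\in K$. Tameness gives $\eta y\prec r$ and $\xi y=y+o(r)$. Take $A$ and $M$ from Lemma \ref{struct}(ii) at the point $\gamma+y$. Applying $\eta$ and $\xi$ to $Y(y)-\sigma y$ and using \eqref{res2}, we find
\[
(A-\sigma)\eta y=(\sigma-b)(y+o(r)),\qquad(A-\sigma)\xi y\preceq(\sigma-b)\,r.
\]
Hence $\langle M(A-\sigma)\eta y,\xi y\rangle\asymp(\sigma-b)r^2$, while $\langle\eta y,M(A-\sigma)\xi y\rangle\prec(\sigma-b)r^2$. The two expressions are equal because $M(A-\sigma)$ is symmetric. This is the desired contradiction.
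\end{proof}

\begin{lemma}\label{exists}
A best approximation exists.
\end{lemma}

\begin{proof}
Suppose that there is none. We will construct an extension of $K$ that contradicts Theorem \ref{hardy}(iii).

\emph{Step 1: approximate solutions.} Let $\rho\in I$, and choose $\gamma\in K^n$ such that $w=(z-\gamma)/\rho$ satisfies $\|w\|\le1$. By Lemma \ref{rate}, $\|W(w)\|$ is integrable. So $W(u)$ is integrable for a minimizer $u\in K^n$ of $\|W\|$ on the unit ball. The point $a_\rho=\gamma+\rho u$ satisfies $\|z-a_\rho\|\le2\rho$, and $(X(a_\rho)-a_\rho')/\rho=W(u)-u'$ is integrable.

Take an ultrafilter on $I$ that contains all nonempty initial segments. Let $a\in\K^n$ and $\hat\rho\in\K$ be the classes of $(a_\rho)_{\rho\in I}$ and $(\rho)_{\rho\in I}$. Below, $\rho$ ranges over $I$ and $\nu$ over the active elements of $K$. Put
\[
\cN=\{u\in\K:\ u\prec\nu\rho\text{ for all }\nu\text{ and }\rho\}.
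\]
We have $a-a_\rho\preceq\rho$ and $X(a)-a'\in\cN^n$. Since bounded germs have integrable derivatives,
\begin{equation}\label{small}
u'-s^\dagger u=s\,(u/s)'\prec\nu s\qquad\text{whenever }u,s\in\K,\ s>0\text{ and }u\preceq s.
\end{equation}
In particular,
\begin{equation}\label{defect}
X(a)-a_\rho'-\rho^\dagger(a-a_\rho)\prec\nu\rho.
\end{equation}

\emph{Step 2: the field $F$.} Starting with $K$, we go through the coordinates $a_1,\dots,a_n$. If the current field contains an element $\zeta_j$ with $|a_j-\zeta_j|<I$, we leave the field unchanged. Otherwise we put $\zeta_j=a_j$, adjoin it and take the real closure. Let $q$ be the tuple of adjoined coordinates and let $F=K\langle q\rangle$. The entries of $q$ are algebraically independent over $K$. We have $F\ne K$, since otherwise $\zeta$ would be a best approximation.

Suppose that $a_j$ was adjoined and that $\theta$ lies in the preceding field. Then $|a_j-\theta|$ is at least some element of $I$, so $a_j-(a_\rho)_j\prec a_j-\theta$ for all small $\rho$. By induction, \eqref{val} and Lemma \ref{der}(i), applied with the elements $(a_\rho)_j\in K$, give:
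\begin{enumerate}
\item[(a)] every nonzero element of $F$ is $\asymp$ to an element of $K$;
\item[(b)] for every finite $U\subseteq F$ there is $\rho_1\in I$ such that every derivation $\xi$ on $F$ which vanishes on $K$ and satisfies $\|\xi q\|\le\rho_1$ is tame on $U$.
\end{enumerate}

Let $T\subseteq\K^n$ be the span of the vectors $\partial\zeta/\partial q_j$. It consists of the vectors $\xi\zeta$, where $\xi$ is a derivation on $F$ that vanishes on $K$. The orthogonal projector $\Pi$ onto $T$ has entries in $F$. Let $D_0:F\to F$ extend the derivation of $K$ by $D_0q=0$. Then $\zeta'-D_0\zeta\in T$, and hence $(\mathrm{Id}-\Pi)\zeta'\in F^n$.

Put
\[
y=a-\zeta,\qquad r=\|y\|+\hat\rho,\qquad\sigma=r^\dagger,\qquad p=X(a)-\sigma y.
\]
Then $K^{>0}\setminus I<r<I$. From \eqref{small} we get $y'-\sigma y\in\cN^n$, and therefore
\begin{equation}\label{p}
p-\zeta'\in\cN^n,\qquad(\sigma-\rho^\dagger)\,r\prec\nu\rho,\qquad p-a_\rho'-\rho^\dagger(\zeta-a_\rho)\prec\nu\rho.
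\end{equation}
In Steps 3 and 4 we prove that $p\in F^n+\cN^n$. Suppose to the contrary that $p_i\notin F+\cN$ for some $i$.

\emph{Step 3: a derivation that moves $p$.} Let $U$ consist of the coordinates of $y$ and of $(\mathrm{Id}-\Pi)(p-\zeta')$. We claim that some derivation $\eta$ on $F\langle a,\sigma\rangle$ vanishes on $F$, is tame on $U$ and satisfies
\begin{equation}\label{etap}
\eta p_i\notin\cN,\qquad r\,\eta\sigma\prec\eta p_i.
\end{equation}
If $p_i\notin F\langle\sigma\rangle+\cN$, it suffices to apply Lemma \ref{der}(iii) to $u=p_i$ over the field $F\langle\sigma\rangle$.

Otherwise $p_i-\theta\in\cN$ for some $\theta\in F\langle\sigma\rangle$. Then $\theta\notin F+\cN$. By the last relation in \eqref{p}, for each $\theta_1\in F$ there is $\theta_2\in F$ with $\theta-\theta_2\prec\theta-\theta_1$. In view of \eqref{val}, property (a) also holds for $F\langle\theta\rangle=F\langle\sigma\rangle$. So the derivative $d\theta/d\sigma$, taken over $F$, is $\asymp s$ for some $s\in K^{>0}$.

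By Lemma \ref{der}(iii) we can choose $\eta$ vanishing on $F$ and tame on $U\cup\{p_i-\theta,\ \sigma-s^\dagger\}$, with $\eta\theta\notin\cN$. Then $\eta p_i\asymp\eta\theta\asymp s\,\eta\sigma$. If $s\notin I$, then $s<r$, and \eqref{small} gives
\[
\eta\theta\preceq s\,|\sigma-s^\dagger|\le r\,|\sigma-\rho^\dagger|+s\,|s^\dagger-\rho^\dagger|\prec\nu\rho
\]
for all $\nu$ and $\rho$, contrary to $\eta\theta\notin\cN$. Hence $s\in I$, so that $r\prec s$, and \eqref{etap} follows.

\emph{Step 4: the symmetry.} Let $\pi=\eta p$, and fix $\nu$ and $\rho$ with $\pi\succeq\nu\rho$. Tameness gives $\eta y\preceq r$ and $(\mathrm{Id}-\Pi)\pi\in\cN^n$. Thus $\Pi\pi=\pi+o(\pi)$. Take $A$ and $M$ from Lemma \ref{struct}(ii) at the point $a$. Since $\eta a=\eta y$, we have $\pi=(A-\sigma)\eta y-(\eta\sigma)y$. By \eqref{p} and \eqref{etap},
\[
(A-\rho^\dagger)\eta y=\pi+o(\pi).
\]
By Lemma \ref{der}(ii) and (b), there are $\rho_1\in I$ and a derivation $\xi$ on $F\langle a,\sigma\rangle$ with the following properties. It vanishes on $K$, it satisfies $\xi\zeta=\rho_1\Pi\pi/\|\pi\|$, and it is tame on the coordinates of $y$ and of the left-hand side of \eqref{defect}. Then
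\[
\xi a=\rho_1\big(\pi/\|\pi\|+o(1)\big),\qquad(A-\rho^\dagger)\xi a\prec\nu\rho.
\]
The symmetry of $M(A-\rho^\dagger)$ now gives
\[
\rho_1\|\pi\|\asymp\langle M(A-\rho^\dagger)\eta y,\xi a\rangle=\langle\eta y,M(A-\rho^\dagger)\xi a\rangle\prec r\nu\rho\prec\rho_1\|\pi\|,
\]
which is absurd. Hence $p\in F^n+\cN^n$.

\emph{Step 5: the extension.} By \eqref{p} we now have $\zeta'\in F^n+\cN^n$. So the derivation of $K$ extends to a derivation $D:F\to F$ such that the entries of $Dq-q'$ lie in $\cN$.

Let $\epsilon\in F$ with $\epsilon\prec1$. By (b), the derivation $u\mapsto(Du-u')/\nu$ is tame on $\{\epsilon\}$. Together with \eqref{small} this gives $D\epsilon\prec\nu$ for every active $\nu$. By (a), every nonzero $u\in F$ with $u\not\asymp1$ has the form $k(1+\epsilon)$, where $k\in K$, $k\not\asymp1$ and $\epsilon\prec1$. Since $|k^\dagger|$ is active, $Du=k'(1+o(1))$. Thus $Du\ne0$, and $Du>0$ if $u>\R$. Finally, every bounded element of $F$ is the sum of a real number and an element $\prec1$, so the kernel of $D$ is $\R$. Theorem \ref{hardy}(iii) yields $F=K$, a contradiction.
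\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\phi:\R^n\to\R\cup\{+\infty\}$ be proper, convex, lower semicontinuous and semialgebraic. Let $\psi:\R^n\to\R$ be semialgebraic with $L$-Lipschitz gradient, and let $\lambda>0$. Assume that $\lambda>L$ (more generally, that $\frac\lambda2\|\cdot\|^2-\psi$ is strongly convex), or that $\phi$ is real-valued with Lipschitz gradient. Then every strong global solution $(x,v)$ of \eqref{dyn} has the following properties:
\begin{enumerate}
\item[(i)] the germs at $+\infty$ of the coordinates of $x$ and $v$ belong to every maximal Hardy field;
\item[(ii)] for every semialgebraic $S\subseteq\R^{1+2n}$, the set $\{t\ge0:(t,x(t),v(t))\in S\}$ is a finite union of points and intervals;
\item[(iii)] every real-valued semialgebraic function of $(t,x(t),v(t))$ is eventually monotone;
\item[(iv)] if $x$ is bounded, then it has finite length and converges to a point $\ol x$ with $0\in\partial\phi(\ol x)+\nabla\psi(\ol x)$. Unless $x$ is eventually constant, the following limits exist and coincide:
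\[
\lim_{t\to+\infty}\frac{x(t)-\ol x}{\|x(t)-\ol x\|}=-\lim_{t\to+\infty}\frac{\dot x(t)}{\|\dot x(t)\|}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas \ref{exact} and \ref{exists}, every solution of \eqref{ode} has its germ in $K^n$. Take $m=1$ and $z=\lambda x+v$. The field $K$ is closed under semialgebraic maps, so $x=Pz$ and $v$ lie in $K^n$. The maximal Hardy field containing $K$ was arbitrary, and this proves (i). Statement (iii) follows because the elements of $K$ are eventually monotone.

Likewise, the truth value of $(t,x(t),v(t))\in S$ is constant for large $t$. Let $t_0\geq 0$. The curve $s\mapsto z(t_0\pm1/s)$ solves \eqref{ode} with $m=\mp s^{-2}$, where the lower sign is used only for $t_0>0$. So the truth value is also constant on a punctured one-sided neighborhood on either side of $t_0$. The compactness of $[0,+\infty]$ gives (ii).

If $x$ is bounded, its coordinates are bounded and eventually monotone. Hence $x$ has finite length and a limit $\ol x$. From $\dot z=\nabla g(x)-z$ we get $z(t)\to\nabla g(\ol x)$, that is, $v(t)\to-\nabla\psi(\ol x)$. Since $\partial\phi$ has a closed graph, $\ol x$ is critical. The two quotients in (iv) are bounded elements of $K^n$, so they converge. L'H\^opital's rule identifies the limits.
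\end{proof}

\begin{remark}
Statement (ii) applies, for example, to the $\ell_1$-norm, to the nuclear norm and to the indicator function of a spectrahedron. For $\lambda>L$ the sign pattern, the rank or the set of active constraints of $x(t)$ changes only finitely often on $[0,+\infty)$. The limit may be degenerate or non-isolated. In that case the final support or rank may differ from that of $\ol x$.
\end{remark}

\begin{remark}
If (A) holds and $\psi$ is quadratic, then $z$ is a gradient trajectory of $g^*-h^*$ for a constant metric. Non-oscillation at $+\infty$ then belongs to the setting of \cite{Def}, as it does for $\phi=0$. This reduction is not available for general $\psi$. Taking $\phi=0$ and multiplying $\psi$ by a semialgebraic $C^2$ cut-off function, we see that (i) holds for every bounded gradient trajectory of a polynomial.
\end{remark}

\section{Spiraling trajectories below the damping threshold}\label{sec4}

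In the convergence theorem of \cite{BC}, smoothness of $\phi$ is required by the method of proof. For non-oscillation the difference between smooth and nonsmooth $\phi$ is real, as the next result shows.

\begin{theorem}\label{spiral}
Let $0<\lambda<L$. There exist a proper, convex, lower semicontinuous and semialgebraic function $\phi$ on $\R^5$, a strongly convex quadratic form $\psi$ with $L$-Lipschitz gradient, and a strong global solution $(x,v)$ of \eqref{dyn} such that:
\begin{enumerate}
\item[(i)] $x(t)$ converges to $0$, the unique minimizer of $\phi+\psi$;
\item[(ii)] the cluster points of $x(t)/\|x(t)\|$ form a great circle. In particular, $x$ crosses a coordinate hyperplane infinitely often.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify $\R^5$ with $\R\times\C\times\C$, and put $\alpha=1+i/2$. For $\omega=(r,s,\zeta)$ with $r\ge0$, $0<s\le1$ and $|\zeta|=1$, define
\[
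Z(\omega)=r\big(s^{-2},\ \alpha\zeta,\ s^{-1}\zeta\big),\qquad
Y(\omega)=r\Big(-\tfrac{17}{16}s^2,\ \big(1-\tfrac i4\big)\zeta,\ \alpha\big(2-\tfrac i4\big)s\zeta\Big).
\]
Take two parameters $\omega_1,\omega_2$. Write $Z_j=Z(\omega_j)$, $Y_j=Y(\omega_j)$, $s_2/s_1=1+d$ and $\zeta_1/\zeta_2=e^{i\vartheta}$. We have $\alpha(1+\frac i4)=\frac78+\frac34i$ and $\ol\alpha(2+\frac i4)=\frac{17}8-\frac34i$. A direct computation gives
\[
\langle Z_1,Y_2\rangle=r_1r_2\big(\tfrac{31}{16}-Q\big),\qquad
Q=\big(3+\tfrac{17}8d\big)(1-\cos\vartheta)+\tfrac{17}{16}d^2-\tfrac34d\sin\vartheta.
\]
Here $d>-1$, $1-\cos\vartheta=\frac12|\zeta_1-\zeta_2|^2$, $|\sin\vartheta|\le|\zeta_1-\zeta_2|$ and $|s_1-s_2|\le|d|$. Therefore
\[
Q\ge\tfrac7{16}|\zeta_1-\zeta_2|^2+\tfrac{17}{16}d^2-\tfrac38\big(d^2+|\zeta_1-\zeta_2|^2\big)\ge\tfrac1{16}\big(|\zeta_1-\zeta_2|^2+|s_1-s_2|^2\big).
\]
Now $Y/r$ is a bounded Lipschitz function of $(s,\zeta)$. Hence there is an absolute constant $c>0$ such that
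\begin{equation}\label{interp}
\tfrac12\langle Z_1,Y_1\rangle+\tfrac12\langle Z_2,Y_2\rangle-\langle Z_1,Y_2\rangle=\tfrac{31}{32}(r_1-r_2)^2+r_1r_2Q\ge\tfrac c2\|Y_1-Y_2\|^2.
\end{equation}
Put $x_\omega=\frac c\lambda Y(\omega)$ and $v_\omega=Z(\omega)-\lambda x_\omega$. Then \eqref{interp} says that
\[
\langle v_{\omega_1},x_{\omega_2}\rangle-\tfrac12\langle v_{\omega_1},x_{\omega_1}\rangle\le\tfrac12\langle v_{\omega_2},x_{\omega_2}\rangle.
\]
Define
\[
\phi(x)=\sup_\omega\Big\{\langle v_\omega,x\rangle-\tfrac12\langle v_\omega,x_\omega\rangle\Big\}.
\]
This function is convex, lower semicontinuous and semialgebraic. At $x=x_\omega$ the supremum is attained at $\omega$. So $\phi$ is proper and $v_\omega\in\partial\phi(x_\omega)$. Taking $r=0$ shows that $0\in\partial\phi(0)$.

Let $J(x_0,x_1,x_2)=(0,x_2,x_1)$ and $\varepsilon=\min\{L-\lambda,\lambda/2\}$, and define
\[
\psi(x)=\tfrac\lambda2\|x\|^2+\tfrac\varepsilon2\langle Jx,x\rangle.
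\]
The Hessian of $\psi$ has the eigenvalues $\lambda$ and $\lambda\pm\varepsilon$, which lie in $(0,L]$. In the variable $z=\lambda x+v$, the equation in \eqref{dyn} reads $\dot z+z+\varepsilon Jx=0$.

Finally, let $\tau=1+\varepsilon ct/\lambda$ and $\omega(t)=(e^{-t}\tau^{-2},\tau^{-1},\tau^{i/4})$, and put $(x(t),v(t))=(x_{\omega(t)},v_{\omega(t)})$. Then
\begin{align*}
z(t)&=e^{-t}\big(1,\ \alpha\tau^{-2+i/4},\ \tau^{-1+i/4}\big),\\
x(t)&=\tfrac c\lambda e^{-t}\Big(-\tfrac{17}{16}\tau^{-4},\ \big(1-\tfrac i4\big)\tau^{-2+i/4},\ \alpha\big(2-\tfrac i4\big)\tau^{-3+i/4}\Big).
\end{align*}
Differentiation gives $\dot z+z=-\varepsilon Jx$, so $(x,v)$ solves \eqref{dyn}. The middle component of $x$ dominates the other two, and its argument equals $\frac14\log\tau$ up to a constant. This proves (i) and (ii).
\end{proof}

\begin{remark}
For the same pair $(\phi,\psi)$, Theorem \ref{main} shows that no trajectory oscillates once the damping exceeds $L$. The spiral comes from a resonance. The curve $z$ decays like $e^{-t}$, which is the rate at which $v$ forgets its past. After rescaling by this factor the equation becomes $\dot w=-\varepsilon JPw$, and $J$ is indefinite. Theorems \ref{main} and \ref{spiral} do not decide the boundary case $\lambda=L$ for nonsmooth $\phi$. We also do not know whether a polyhedral $\phi$ can produce oscillation when $\lambda<L$.
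\end{remark}

\end{document}
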